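# EVERY SMALL SYMMETRIC SKETCH CAN BE APPLIED IN LINEAR TIME, WITH NO LOSS IN SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server holding $x\in\mathbb Z^d$ can always sketch it by making $d$ streaming updates. Recent work improved this running time for several problems, and asked when a sketch of optimal size can be applied in linear time. We show that this is possible for every problem that is invariant under permuting coordinates and has a sketch of at most $d^{1/11}$ bits.

- After preprocessing that does not depend on $x$, any $s$-bit linear sketch for such a problem can be applied with $d$ additions and $\mathrm{poly}(s,\log d,1/\eta)$ updates. The failure probability grows by at most $\eta$. The size and the decoder do not change.
- For estimation problems and point queries, a constant factor in size recovers any inverse polynomial failure probability. For example, $\ell_p$ estimation with $O(\epsilon^{-2}\log d)$ rows takes $O(d)$ time for every $0<p\le2$ and $\epsilon\ge d^{-1/23}$.
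- For arbitrary search and sampling problems, whose answers name coordinates, we obtain linear time with a polynomial increase in size.

The results give one-way distributed protocols in which each server does a constant amount of work per coordinate.

## 1 INTRODUCTION

A linear sketch replaces a long vector $x$ by a short summary $Sx$, from which some statistic of $x$ can be recovered. Linearity has two standard uses. In a stream, a change to one coordinate is handled by adding a multiple of one column of $S$. In a distributed computation, the servers sketch their own vectors, and a coordinator adds the results.

The two uses put different demands on running time. A streaming algorithm pays for each update, and Larsen et al. (2015) proved superconstant lower bounds on this cost for nonadaptive algorithms with small space and high success probability. A server sees its whole vector at once, so it need not pay for $d$ separate updates.

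The paper *Sketching faster than dimension times update time*, cited here as [SF], exploits this difference. It gives linear-time sketches for heavy hitters, $F_p$ estimation with $p\ge2$, regression and low-rank approximation, and a slightly superlinear sketch for $\ell_p$ with $1<p\le2$. It asks whether linear time, optimal size and high success probability can be had together, and in which other situations simulating the stream can be avoided.

These questions appear to need a separate answer for each problem. An optimal sketch is usually designed for its task, and for many tasks none is known. We show that symmetry is enough. Given any small sketch for a permutation-invariant problem, one can add up the coordinates of $x$ in a few random groups and feed each total to the sketch as a single update. The result has almost the same distribution as the sketch of a random rearrangement of $x$. The original decoder therefore still works. In particular, if the original sketch had optimal size, then so does the fast one.

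## 2 PRELIMINARIES

**Sketches.** The input is $x\in V^d$, where $d\ge2$ and $V=\mathbb Z^k$. Usually $k=1$. For larger $k$, the coordinates are the rows of a $d\times k$ matrix. A linear sketch is a homomorphism into a finite abelian group $G$,
$$Sx=\sum_j a_jx_j,\qquad a_j\in\mathrm{Hom}(V,G),$$
together with a decoder. Both may be drawn at random, independently of $x$. We call the $a_j$ *columns*. The size is $\log|G|$ bits, with logarithms to base two. We write $s$ for an integer upper bound on both $\log|G|$ and $\log d$.

This covers matrices with $m$ rows and $O(\log d)$-bit entries, applied to integer vectors bounded by $\mathrm{poly}(d)$. Scale the matrix to integers and take $G=\mathbb Z_N^m$ for a large enough $N=\mathrm{poly}(d)$.

**Running time.** We use a word RAM with $O(\log d)$-bit words, and each entry of $x$ fits in a word. We count the time to apply a sketch after it has been drawn. The time for one update is $t_{\rm up}$. If the columns are stored, writing $G$ as a product of cyclic groups gives $t_{\rm up}=O(s)$.

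**Merging coordinates.** For a function $\varphi:[d]\to[d]$, put $(\varphi x)_j=\sum_{i:\varphi(i)=j}x_i$. Then
$$S(\varphi x)=\sum_i a_{\varphi(i)}x_i .$$
This is again a linear sketch into $G$. If $\varphi$ takes at most $R$ values and is stored as a table, the sketch can be applied in $O(\mathrm{nnz}(x)+kRt_{\rm up})$ time. The letter $\pi$ denotes a uniformly random permutation of $[d]$.

**Symmetry.** In each of the following problems, the set of admissible inputs is closed under permuting coordinates.

**Problem 2.1.** (Symmetric problem) Output a valid answer for $x$, where all rearrangements of $x$ have the same valid answers.

**Problem 2.2.** (Symmetric query problem) The decoder also receives $h$ indices. The valid answers do not change when $x$ and the indices are permuted together.

**Problem 2.3.** (Symmetric search or sampling) Output a label and at most $Q$ indices. Permuting $x$ renames the indices in the valid answers, or in the prescribed output distribution.

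Symmetric norms, entropy and regression are of the first kind. Point queries are of the second. Sparse recovery and $\ell_p$ sampling are of the third.

**Measures on $G$.** We write $[g]$ for the point mass at $g$, and $1$ for $[0]$. Products of signed measures are convolutions. Thus $\|pq\|_1\le\|p\|_1\|q\|_1$. Total variation distance is half the $\ell_1$ distance.

## 3 OUR RESULTS

### 3.1 LINEAR TIME WITH THE SAME SIZE AND DECODER

Our main theorem says that a small sketch cannot tell a random permutation from a suitable random function with small range.

**Theorem 3.1.** *For every homomorphism $S:V^d\to G$, integer $h\ge0$ and $0<\eta<1$, there is a random function $\varphi:[d]\to[d]$ that always takes at most*
$$R=O\big(k^7(h+1)^2s^9\log^2d\,/\eta\big)$$
*values and has the following property. For every $x\in V^d$ and every $H\subseteq[d]$ with $|H|\le h$, the pairs*
$$\big(S(\varphi x),\varphi|_H\big)\qquad\text{and}\qquad\big(S(\pi x),\pi|_H\big)$$
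*are within total variation distance $\eta$.*

There is no assumption on the columns of $S$ or on the magnitude of $x$.

**Corollary 3.2.** *Suppose an instance of Problem 2.1 or 2.2 has a linear sketch with failure probability $\delta$. Then it has one of the same size, with the same decoder and failure probability at most $\delta+\eta$, that can be applied in $O(\mathrm{nnz}(x)+kRt_{\rm up})$ time. Query indices are passed through $\varphi$ before decoding.*

*If $ks\le d^{1/11}$, $h=O(1)$ and $\eta=d^{-1/12}$, the time is $O(\mathrm{nnz}(x))+o(d)$.*

For Problem 2.1 one may also start from any $s$-bit turnstile algorithm that is correct on all streams, whether or not it is linear (Appendix B).

### 3.2 HIGH PROBABILITY AND $\ell_p$ ESTIMATION

**Corollary 3.3.** *Fix $c>0$. Consider an instance of Problem 2.1 or 2.2 with $h=O(1)$, whose valid answers always form a real interval. If it has an $s$-bit sketch with failure probability $d^{-c}$, and $ks\le d^{1/11}$, then it has an $O(s)$-bit sketch with the same failure probability that can be applied in $O(\mathrm{nnz}(x))+o(d)$ time.*

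This applies to estimating any symmetric norm or frequency sum whose sketch is small enough. It also applies to point queries, and so to heavy hitters found by querying every coordinate.

**Corollary 3.4.** *Fix $0<p\le2$ and $c>0$. For $d^{-1/23}\le\epsilon\le1/2$, there is a sketch with $O(\epsilon^{-2}\log d)$ rows that can be applied in $O(d)$ time and estimates $\|x\|_p$ within a factor $1\pm\epsilon$ with probability $1-d^{-c}$.*

With this dimension and failure probability, Theorem 3.6 of [SF] requires $p>1$ and takes $d\cdot\mathrm{polylog}((\log d)/\epsilon)$ time.

### 3.3 SEARCH AND SAMPLING

A decoder that names coordinates needs $\pi^{-1}$, and a function with small range has no inverse. A further argument handles this.

**Theorem 3.5.** *Let $S:V^d\to G$ be a homomorphism, let $D$ map $G$ to $Q$-tuples of distinct indices, and let $0<\eta<1$. There is a linear sketch of $\mathrm{poly}(k,s,Q,1/\eta)$ bits that can be applied in time*
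$$O(\mathrm{nnz}(x))+d^{1/4}\mathrm{poly}(k,s,Q,1/\eta).$$
*For every $x$, the output of its decoder is within total variation distance $\eta$ of*
$$\big(Y,\pi^{-1}(D(Y))\big),\qquad Y=S(\pi x).$$

This simulates every linear sketch for Problem 2.3. Fix its random choices, pad its list to $Q$ distinct indices, and compute its label from $Y$.

### 3.4 LIMITATIONS

Our results concern small sketches. They do not cover the larger ones treated in [SF], such as those for high frequency moments. They also do not give linear time at failure probabilities below $1/\mathrm{poly}(d)$. We do not know whether the increase in size in Theorem 3.5 is necessary. Finally, drawing $\varphi$ by exhaustive search takes $2^{O(ks)}\mathrm{poly}(d)$ time, although this happens before the input is seen.

Appendix C proves three complementary facts. The range of $\varphi$ must sometimes be nearly quadratic in the sketch size. Under the learning with errors assumption, $\varphi$ cannot always be found from $S$ in polynomial time. Without symmetry, dimension times update time can be optimal for linear circuits.

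### 3.5 ADDITIONAL RELATED WORK

Kane et al. (2011), Alman & Yu (2020) and Kacham et al. (2023) reduce the update time of particular families of sketches. Another line of work handles many statistics with one design. It includes Indyk & Woodruff (2005), Braverman et al. (2016), Błasiok et al. (2017), Wang (2024) and Pettie & Wang (2024). These papers construct sketches for classes of sums or norms. Here the sketch is arbitrary, and its size is preserved exactly. Li et al. (2014) turn arbitrary turnstile algorithms into linear sketches, without making them fast.

We use several ideas from elsewhere. Replacing a random map by one with small range appears in quantum query complexity (Zhandry, 2012; Chailloux, 2019). Our coin flip follows the short cycle method for graph sparsification of Chu et al. (2018). The repeated removal of spanning sets resembles Koutis (2014). Khanna et al. (2024) sparsify linear codes while preserving codeword weights, whereas we need closeness in total variation. Lemma 4.3 uses the argument in the entropy proof of Chang's inequality (Impagliazzo et al., 2014). Lemma 5.1 combines the extraction of a Bernoulli summand (McDonald, 1979) with the binomial mechanism (Dwork et al., 2006).

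## 4 MERGING COLUMNS AND APPLICATIONS

**Warm-up: plain hashing.** The obvious choice of $\varphi$ picks $R$ random columns and assigns $d/R$ coordinates to each. This fails in two ways. If $S$ is a balanced row of signs and $x$ is the all-ones vector, then $S(\pi x)=0$, but $S(\varphi x)$ fluctuates by about $d/\sqrt R$. If $S$ has one nonzero column, then $S(\pi x)$ samples a coordinate, but $S(\varphi x)$ is usually zero.

So we will preserve the sum of the columns exactly, and leave unusual columns alone. We repeatedly find two sets of ordinary columns with equal sums, and flip a coin to replace one set by a second copy of the other. Equal sums make the effect of a replacement a second-order difference. The fair coin squares this bound, which makes the errors summable.

For now, let $V$ be any abelian group. Let the columns lie in a subgroup $A\le\mathrm{Hom}(V,G)$, where $|A|\le2^\ell$ for an integer $\ell$, and $|G|\le2^s$. Put $b=2\ell+2$.

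**A norm on polynomials.** Introduce commuting variables $X_a$ for $a\in A$. For a monomial $M=X_{a_1}\cdots X_{a_n}$ and $x\in V^n$, let $M(x)$ be the distribution of $\sum_i a_{\sigma(i)}x_i$, where $\sigma$ is a uniform permutation of $[n]$. Extend this linearly to real homogeneous polynomials, and set
$$\|f\|=\sup_x\|f(x)\|_1 .$$
Every monomial has norm one. If $T$ is a uniform set of $\deg f$ coordinates, then $(fg)(x)=\mathrm E_T\,f(x_T)g(x_{T^c})$. This is clear for monomials and extends by linearity. Hence
$$\|fg\|\le\|f\|\,\|g\|.\tag{1}$$

**Relations.** A *relation of length $r\ge1$* in a list of columns is a pair $(I,J)$ of disjoint sublists, each of length $r$, with equal sums. A *matching* is a possibly empty set of disjoint ordered pairs of positions in a list. Its *value* is the sum of the differences of its pairs. A list $B$ *spans* a list $C$ if every difference of two elements of $C$ is the sum of the values of three matchings in $B$. A *block* is a list of $b$ columns.

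**Lemma 4.1.** *Any $b$ columns contain a relation of length at most $b/2$.*

*Proof.* Split them into $\ell+1$ ordered pairs. Two of the $2^{\ell+1}$ subset sums of the pair differences coincide. Subtract these sums, and move the columns with negative signs to the other side. $\square$

**Lemma 4.2.** *Any list of columns can be reordered and cut into consecutive blocks, with fewer than $b$ columns left over, so that each block spans the list of all later columns.*

*Proof.* Suppose at least $b$ columns remain. Choose a maximal sublist $B_0$ with no relation. By Lemma 4.1 it has fewer than $b$ elements. Pad it to a block with other remaining columns.

Any column $c$ outside this block belongs to a relation in $B_0\cup\{c\}$. Solving for $c$ writes it as an element $\beta$ of $B_0$ plus the value of a matching in $B_0$. For two such columns, $c-c'$ is the sum of two matching values and $\beta-\beta'$. The last term is also a matching value. Remove the block and repeat. $\square$

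**Smoothing.** Let $M$ be a monomial of degree $n$, and let $x\in V^{n+2}$. Choose an ordered pair of distinct coordinates uniformly. Let $z$ be the difference of their values, and let $T$ be the remaining coordinates. For $\alpha\in A$, define
$$\nu_{M,x}(\alpha)=\Big(\mathrm E\,\big\|([\alpha z]-1)M(x_T)\big\|_1^2\Big)^{1/2}.$$
This function is even. It is subadditive by Minkowski's inequality and the identity $[g+g']-1=[g]([g']-1)+([g]-1)$.

**Lemma 4.3.** *If $\alpha_1,\dots,\alpha_m$ are the differences of a matching among the columns of $M$, then $\sum_u\nu_{M,x}(\alpha_u)^2\le6s$.*

*Proof.* Arrange the coordinates uniformly on the $n$ columns and two extra positions, which determine $z$. Swapping the coordinates on the $u$th pair adds $\alpha_uz_u$ to the sketch, where $z_u$ is the difference of their values. Independent fair swaps preserve the distribution of the arrangement. So $M(x_T)$ is an average of translates of $\prod_v(1+[\alpha_vz_v])/2$.

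Let $p_u$ be this product with factor $u$ omitted. By convexity,
$$\nu_{M,x}(\alpha_u)^2\le\mathrm E\|([\alpha_uz]-1)p_u\|_1^2=\mathrm E\|([\alpha_uz_u]-1)p_u\|_1^2 .$$
The equality holds because $p_u$ depends only on $(z_v)_{v\ne u}$, and the extra pair is exchangeable with pair $u$.

Now fix all the $z_v$. Let $W=\sum_vB_v\alpha_vz_v$, where the $B_v$ are independent fair bits. The two conditional laws of $W$ given $B_u$ are $p_u$ and $[\alpha_uz_u]p_u$. Pinsker's inequality gives $\|([\alpha_uz_u]-1)p_u\|_1^2\le8\,\mathrm I(B_u;W)$, with information in nats. Since the bits are independent, $\sum_u\mathrm I(B_u;W)\le\mathrm H(W)\le s\ln2$. Finally, $8\ln2<6$. $\square$

Write $X_I=\prod_{a\in I}X_a$.

**Lemma 4.4.** *Let $(I,J)$ be a relation of length $r$ in a list $C$. Let each of the monomials $M_1,M_2$ consist of $t$ blocks that span $C$. Then*
$$\|(X_I-X_J)M_1M_2\|\le7r^2bs/t.$$

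*Proof.* Fix $c,c'\in C$ and $i\in\{1,2\}$. Each block of $M_i$ expresses $c-c'$ using three matchings. Apply subadditivity to each expression and average over the blocks. The pairs used form three matchings in $M_i$, each with at most $tb/2$ pairs. By Cauchy–Schwarz and Lemma 4.3, for every $x$,
$$\nu_{M_i,x}(c-c')\le\frac3t\sqrt{tb/2}\,\sqrt{6s}=\sqrt{27bs/t}=:\rho.\tag{2}$$

Next suppose $a+a'=\bar a+\bar a'$. For values $y,y'$ and $z=y-y'$, direct expansion gives
$$(X_aX_{a'}-X_{\bar a}X_{\bar a'})(y,y')=\tfrac12[ay+a'y']\,\big([(\bar a-a)z]-1\big)\big([(\bar a'-a)z]-1\big).$$
Convolve the first difference with the measure from $M_1$, and the second with the measure from $M_2$. Cauchy–Schwarz over the random split of the coordinates gives
$$\|(X_aX_{a'}-X_{\bar a}X_{\bar a'})M_1M_2\|\le\tfrac12\,\sup_x\nu_{M_1,x}(\bar a-a)\cdot\sup_x\nu_{M_2,x}(\bar a'-a).\tag{3}$$

Write $I=(p_1,\dots,p_r)$ and $J=(q_1,\dots,q_r)$. Put $c_1=p_1$ and $c_{u+1}=c_u+p_{u+1}-q_u$. The sums of $I$ and $J$ agree, so $c_r=q_r$. We can therefore turn $I$ into $J$ by replacing $(c_u,p_{u+1})$ with $(q_u,c_{u+1})$, for $u=1,\dots,r-1$. At step $u$, the two arguments in (3) are
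$$q_u-c_u=\sum_{v\le u}(q_v-p_v)\qquad\text{and}\qquad c_{u+1}-c_u=p_{u+1}-q_u .$$
By (1), (2) and (3), this step contributes at most $u\rho^2/2$. The total is at most $r^2\rho^2/4$. $\square$

**Proposition 4.5.** *For every integer $K\ge5b$, there is a random $\varphi$ taking at most $K(1+\log d)$ values such that, for every $x$, the laws of $S(\varphi x)$ and $S(\pi x)$ have $\ell_1$ distance at most $310\,b^7s^2(\log d)/K$.*

*Proof.* A *bundle of weight $w$* consists of $w$ copies of one column of $S$. Begin with $d$ bundles of weight one. For $w=1,2,4,\dots$ in turn, repeat the following step while the number $n$ of bundles of weight $w$ exceeds $K$.

Order the $n$ columns of these bundles by Lemma 4.2, and put $t=\lfloor n/(5b)\rfloor\ge n/(10b)$. The first $4t$ blocks span the remaining list, which has at least $b$ columns. Choose a relation $(I,J)$ of length $r\le b/2$ in that list. With probability $1/2$, delete the bundles in $J$ and double the weights of those in $I$. Otherwise do the reverse.

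The total weight is always $d$, and at most $K$ bundles of each weight remain at the end. List their column indices, with multiplicity, as $j_1,\dots,j_d$. Set $\varphi(i)=j_{\sigma(i)}$ for an independent uniform permutation $\sigma$.

Represent the current bundles by a monomial of degree $d$. The law of $S(\pi x)$ is $M_{\rm start}(x)$, and the law of $S(\varphi x)$ is $(\mathrm E\,M_{\rm end})(x)$. Before a step, the monomial has the form
$$X_I^wX_J^w\,M_1M_2M_3M_4\,M_0,$$
where each of $M_1,\dots,M_4$ consists of $wt$ blocks spanning $I\cup J$. Its expected change is
$$\tfrac12(X_I^w-X_J^w)^2\,M_1M_2M_3M_4\,M_0 .$$
The polynomial $X_I^w-X_J^w$ is $X_I-X_J$ times a sum of $w$ monomials. By (1) and two applications of Lemma 4.4, the expected change has norm at most
$$\frac12\Big(w\cdot\frac{7r^2bs}{wt}\Big)^2\le310\,b^7s^2\,\frac r{n^2}.$$

The step lowers $n$ to $n-2r>K-b\ge K/2$, and
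$$\frac{2r}{n^2}\le\frac1{n-2r}-\frac1n .$$
So the terms $r/n^2$ for one weight sum to at most $1/K$, whatever the coins do. Steps occur at no more than $\log d$ weights. Summing the conditional expected changes and using the triangle inequality gives the stated bound on $\|\mathrm E\,M_{\rm end}-M_{\rm start}\|$. $\square$

*Proof of Theorem 3.1.* We make $\varphi|_H$ part of the sketch. Replace $V$ by $V\times\mathbb Z^h$ and $G$ by $G\times\mathbb Z_d^h$. Replace column $j$ by the map $(v,e)\mapsto(a_jv,\,je\bmod d)$. The new group has at most $2^{(h+1)s}$ elements. The new columns lie in a subgroup with at most $|G|^kd\le2^{(k+1)s}$ elements.

Give the $u$th coordinate of $H$ the $u$th standard basis vector as its second component, and give all other coordinates zero. The extended sketch then records exactly $S(\varphi x)$ and $\varphi|_H$. Its columns do not depend on $H$. Apply Proposition 4.5 with $b=O(ks)$, with $(h+1)s$ in place of $s$, and with $K=O(k^7(h+1)^2s^9\log d/\eta)$. $\square$

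*Proof of Corollary 3.2.* By symmetry, running the original sketch on $\pi x$, with the queries renamed by $\pi$, solves the problem for $x$ with probability at least $1-\delta$. Condition on the sketch and decoder, and apply Theorem 3.1. For the stated parameters, storing the $R$ columns gives $kRt_{\rm up}=O((ks)^{10}d^{1/12}\log^2d)=o(d)$. $\square$

*Proof of Corollary 3.3.* One fast copy fails with probability at most $d^{-c}+d^{-1/12}$. The median of a large enough constant number of independent copies fails with probability at most $d^{-c}$. $\square$

*Proof of Corollary 3.4.* A matrix of independent $p$-stable variables with $O(\epsilon^{-2}\log(1/\delta))$ rows gives a $1\pm\epsilon$ estimate with probability $1-\delta$, by a rescaled median of absolute values (Indyk, 2006). Take $\delta=d^{-c}/2$. For a large constant $C$, all entries have magnitude at most $d^C$ except with probability $\delta$, so we may truncate them there. Rounding to multiples of $d^{-C}$ changes each measurement by at most $d^{1-C}\|x\|_p$. Thus $s=O(\epsilon^{-2}\log^2d)\le d^{1/11}$ for large $d$, and Corollary 3.3 applies. $\square$

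### 4.1 APPLICATION TO COMMUNICATION

Suppose several servers hold vectors with sum $x$, and share $S$ and $\varphi$. Each server merges its own coordinates, makes at most $kR$ updates, and sends the result. The coordinator adds the messages to obtain $S(\varphi x)$. The analysis involves only the sum, so the servers' vectors may cancel arbitrarily. Each message has exactly the length that it had in the original protocol.

## 5 SEARCH AND SAMPLING

A decoder may inspect the sketch before choosing which column to report. It can then exploit a rare event, so an additive bound on the effect of swapping two coordinates is not enough. The next lemma gives a multiplicative bound.

**Lemma 5.1.** *Let $0<\epsilon,\delta<1$ and $g\in G$. Let $Y$ be a sum of independent $G$-valued variables. Suppose at least $128\epsilon^{-2}\ln(2/\delta)$ of them have a law $p$ with $\|([g]-1)p\|_1\le1$. Then for every $E\subseteq G$,*
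$$\Pr[Y+g\in E]\le e^\epsilon\Pr[Y\in E]+\delta .$$

*Proof.* See Appendix A. $\square$

Put $b=2ks+2$ and
$$\kappa=Q+\big\lceil128(Q/\eta)^2\ln(6Q2^s/\eta)\big\rceil .$$
Order the columns by Lemma 4.2 and cut them into consecutive *classes*. The first *tier* consists of $\kappa$ classes of size $b$, the next of $\kappa$ classes of size $2b$, and so on, with sizes doubling. The last tier and class may be incomplete. There are $N\le\kappa(1+\log d)$ classes.

Let $P$ record the set $\pi^{-1}(C)$ for each class $C$. Given $P$, the contributions of the classes to $Y=S(\pi x)$ are independent. Write $\mathbf I=\pi^{-1}(D(Y))$ for the reported coordinates. A permutation of the coordinates *respects $P$* if it preserves each set $\pi^{-1}(C)$.

**Lemma 5.2.** *For every $x$, there is a set of coordinates $Z=Z(P)$ with*
$$\mathrm E|Z|\le Z_0:=\kappa b+216\,b^3s\kappa N$$
*and the following property. Given any $P$, if $\gamma$ respects $P$ and fixes $Z$ pointwise, then $(Y,\gamma\mathbf I)$ and $(Y,\mathbf I)$ are within total variation distance $3\eta$.*

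*Proof.* See Appendix A. $\square$

So, apart from a few exceptions, the coordinates in a class are interchangeable in the output. To prove Theorem 3.5, we first use Theorem 3.1 to find the coordinates that are likely to be reported given $P$. We track these coordinates through one more simulation. Any other reported column receives a random coordinate from its class. Appendix A gives the details.

## REFERENCES

[SF] *Sketching faster than dimension times update time.* Manuscript.

J. Alman and H. Yu. Faster update time for turnstile streaming algorithms. SODA, 2020.

J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer and L. Yang. Streaming symmetric norms via measure concentration. STOC, 2017.

V. Braverman, S. Chestnut, D. Woodruff and L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS, 2016.

A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. ITCS, 2019.

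T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.

R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. SIAM J. Discrete Math., 2014.

P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.

P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.

P. Kacham, R. Pagh, M. Thorup and D. Woodruff. Pseudorandom hashing for space-bounded computation with applications in streaming. FOCS, 2023.

D. Kane, J. Nelson, E. Porat and D. Woodruff. Fast moment estimation in data streams in optimal space. STOC, 2011.

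S. Khanna, A. Putterman and M. Sudan. Code sparsification and its applications. SODA, 2024.

I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. SPAA, 2014.

K. G. Larsen, J. Nelson and H. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. STOC, 2015.

Y. Li, H. Nguyen and D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

D. McDonald. On local limit theorem for integer-valued random variables. Teor. Veroyatnost. i Primenen., 1979.

S. Pettie and D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426, 2024.

D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366, 2024.

M. Zhandry. How to construct quantum random functions. FOCS, 2012.

## A SEARCH AND SAMPLING PROOFS

**Proof of Lemma 5.1.** Suppose $m$ summands satisfy the hypothesis, and let $p$ be the law of one of them. The measure $\min(p,[-g]p)$ has mass at least $1/2$. Scale it to a measure $q$ of mass exactly $1/2$. Then $q(1+[g])/2\le p$ pointwise. So, with probability $1/2$, this summand can be generated as a random element plus an independent fair bit times $g$.

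Condition on everything except these bits. Then $Y$ is a constant plus $Bg$, where $B$ is binomial with parameters $n$ and $1/2$. By Hoeffding's inequality, $n\ge m/4\ge8/\epsilon$ except with probability $e^{-m/8}$. For such $n$, and for integers $0\le u\le n/2+\epsilon n/8$,
$$\frac{\Pr[B=u]}{\Pr[B=u+1]}=\frac{u+1}{n-u}\le\frac{1+\epsilon/2}{1-\epsilon/4}\le e^\epsilon .$$
Larger values of $B$ have total probability at most $e^{-\epsilon^2n/32}$. The additive error is therefore at most $e^{-m/8}+e^{-\epsilon^2m/128}\le\delta$. $\square$

**Proof of Lemma 5.2.**

*The exceptional coordinates.* Put all coordinates of the first tier into $Z$. Now consider a later class $C$ with at least two columns, and a class $C'$ in the tier just before it. The class $C'$ consists of some number $t$ of blocks, each spanning $C$, and $|C|\le2tb$. Given $P$, let $p$ be the law of the contribution of $C'$, and put
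$$F(z)=\max_{a,a'\in C}\big\|([(a-a')z]-1)p\big\|_1 .$$
This function is even and subadditive on $V$. The averaging used for (2) gives
$$F(z)^2\le\frac{9b}{2t}\sum_\alpha\big\|([\alpha z]-1)p\big\|_1^2,$$
where $\alpha$ runs over the differences of all unordered pairs lying within a block of $C'$. Since $b$ is even, these pairs split into $b-1$ matchings.

Let $i,i'$ be distinct uniform coordinates in $\pi^{-1}(C)$. Apply Lemma 4.3 to each matching, conditioned on the set $\pi^{-1}(C')\cup\{i,i'\}$. Averaging over $P$ as well as $i,i'$ gives
$$\mathrm E\,F(x_i-x_{i'})^2\le27b^2s/t .$$
Choose $i_0\in\pi^{-1}(C)$ to minimize $\sum_{i\in\pi^{-1}(C)}F(x_i-x_{i_0})^2$. The minimum has expectation at most $54b^3s$. Add to $Z$ every $i\in\pi^{-1}(C)$ with $F(x_i-x_{i_0})>1/2$. This adds at most $216b^3s$ coordinates in expectation, and any two remaining coordinates of the class satisfy $F(x_i-x_{i'})\le1$. There are at most $\kappa N$ pairs $(C,C')$, which gives the bound on $\mathrm E|Z|$.

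*One swap.* Fix $P$. Let $\Gamma$ be the group of permutations that respect $P$ and fix $Z$ pointwise. Set $\epsilon=\eta/Q$ and $\delta=\eta2^{-s}/(3Q)$. For $Q$-tuples $\mathbf i,\mathbf j$ with $\Pr[\pi(\mathbf i)=\mathbf j]>0$, let $\mu_{\mathbf i,\mathbf j}$ be the law of $Y$ conditioned on this event.

Let $\sigma\in\Gamma$ transpose $i,i'\in\pi^{-1}(C)$. The map $\pi\mapsto\pi\circ\sigma$ is a bijection from the event $\pi(\mathbf i)=\mathbf j$ to the event $\pi(\sigma\mathbf i)=\mathbf j$. It adds
$$g=(a_{\pi(i')}-a_{\pi(i)})(x_i-x_{i'})$$
to $Y$. Condition on the arrangement within $C$ and within every class meeting $\mathbf j$. This fixes $g$. At least $\kappa-Q$ classes of the preceding tier remain independent and unconditioned, and each satisfies $\|([g]-1)p\|_1\le1$. Lemma 5.1 gives
$$\mu_{\sigma\mathbf i,\mathbf j}(E)\le e^\epsilon\mu_{\mathbf i,\mathbf j}(E)+\delta .$$

*General permutations.* Any two tuples in one $\Gamma$-orbit are joined by at most $Q$ such swaps. So for every $\gamma\in\Gamma$,
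$$\mu_{\mathbf i,\mathbf j}(E)\le(1+2\eta)\,\mu_{\gamma\mathbf i,\mathbf j}(E)+3Q\delta .$$
Given an event $\mathcal E$, apply this with $E=\{y:D(y)=\mathbf j,\ (y,\gamma\mathbf i)\in\mathcal E\}$. Multiply by $\Pr[\pi(\mathbf i)=\mathbf j]=\Pr[\pi(\gamma\mathbf i)=\mathbf j]$. Sum over $\mathbf i$, and over the at most $2^s$ tuples $\mathbf j$ in the image of $D$. The result is
$$\Pr[(Y,\gamma\mathbf I)\in\mathcal E]\le(1+2\eta)\Pr[(Y,\mathbf I)\in\mathcal E]+\eta .\qquad\square$$

**Proof of Theorem 3.5.** We obtain error $6\eta+O(1/d)$. Rescaling $\eta$ then suffices, because when $d=O(1/\eta)$ we can afford to use $\pi$ itself.

Draw $P$ and give it to the decoder. Below, a *fast map* is obtained by applying Theorem 3.1 independently inside each class, with the allowed error divided by $N$. The errors add over the classes. So a fast map satisfies the conclusion of Theorem 3.1 with $\pi$ conditioned on $P$.

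*Finding the likely coordinates.* Put $\tau=\eta/Z_0$ and $p_i=\Pr[i\in\mathbf I\mid P]$, so that $\sum_ip_i=Q$. Let $L=\lceil8\tau^{-2}\ln(2d)\rceil$. Draw independent uniform permutations $\sigma_1,\dots,\sigma_L$ of the columns that preserve every class. Form the sketch into $G^L$ whose $j$th column is $(a_{\sigma_1(j)},\dots,a_{\sigma_L(j)})$.

Let $(Y_1,\dots,Y_L)$ be its value on $\pi x$. Given $P$, the permutations $\sigma_u\circ\pi$ are independent copies of $\pi$. By Hoeffding's inequality, the fraction of $u$ with $\sigma_u(\pi(i))\in D(Y_u)$ is within $\tau/4$ of $p_i$, except with probability $1/d$.

This estimate uses $\pi$ only through the sketch and the value $\pi(i)$. Replace $\pi$ by a fast map with $h=1$ and error $d^{-1/4}$. For each $i$, the estimate now fails with probability at most $2d^{-1/4}$. Repeat this construction 15 times with the same $P$, and take medians. Each median fails with probability $O(d^{-2})$, so all are accurate except with probability $O(1/d)$. Assume from now on that they are.

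Let $H_0$ contain the coordinates whose estimates are at least $3\tau/4$. It includes every $i$ with $p_i\ge\tau$, and $|H_0|\le2Q/\tau$. Form $H$ by adding all coordinates in classes of size at most $3Q/\tau$. Then $|H|\le h:=\lceil3Q(N+1)/\tau\rceil$, and every larger class has at least $Q/\tau$ coordinates outside $H$.

*Producing the output.* The sketch also stores $Y'=S(\varphi x)$, for one more independent fast map $\varphi$ with this $h$ and error $\eta$. The decoder outputs $Y'$ and processes the columns in $D(Y')$. A column equal to $\varphi(i)$ for some $i\in H$ is reported as $i$. The other columns receive distinct uniform coordinates outside $H$ from their classes. If this rule is ambiguous or impossible, the output is arbitrary.

*The error.* Fix $P$ and $H$. Given $P$, the set $H$ is independent of $\varphi$, so we may replace $\varphi$ by $\pi$ at a cost of $\eta$. The output then has the law of $(Y,\gamma'\mathbf I)$, where $\gamma'$ is uniform among the permutations that respect $P$ and fix $H$ pointwise. Let $\gamma$ be uniform among those that also fix $Z$ pointwise. By Lemma 5.2, $(Y,\gamma\mathbf I)$ is within $3\eta$ of $(Y,\mathbf I)$.

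The tuple $\mathbf I$ meets $Z\setminus H$ with probability at most $\tau|Z|$. When it does not, $\gamma\mathbf I$ has the law of $\gamma'\mathbf I$ conditioned on avoiding $Z\setminus H$. That condition fails with probability at most $Q|Z|/(Q/\tau)=\tau|Z|$. Averaging over $P$, the total error is at most
$$4\eta+2\tau\,\mathrm E|Z|+O(1/d)\le6\eta+O(1/d).$$

*Space and runtime.* The sketch consists of $15L+1$ elements of $G$. It uses 16 fast maps, so each nonzero entry takes part in 16 additions. The range of each map has size $d^{1/4}\mathrm{poly}(k,s,Q,1/\eta)$, which bounds the remaining work. $\square$

## B FROM STREAMING ALGORITHMS TO SKETCHES

The following is the finite-state case of the reduction of Li et al. (2014). We include their argument to show that it costs no space when the randomness is shared.

**Proposition B.1.** *Suppose a distribution over automata with at most $2^s$ states solves a problem with probability $1-\delta$ on every turnstile stream whose final vector is admissible. No bound is placed on the length or on the intermediate vectors. Then the problem has a linear sketch with $|G|\le2^s$ and failure probability at most $\delta$.*

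*Proof.* Let $\zeta$ be a distribution giving positive probability to every stream with net update zero, including the empty stream. Fix an automaton. Reading samples from $\zeta$ defines an aperiodic Markov chain on its states. Call the closed communicating classes of this chain *sinks*.

For a sink $C$, let $C+x$ be a sink reachable from $C$ by a stream with net update $x$. One exists, because every state reaches a sink by a zero stream. To see that it is unique, suppose $C'$ and $C''$ are both reachable in this way. After reaching $C'$, a stream with net update $-x$ returns us to $C$. We can then move within $C$ and continue to $C''$. This is a zero stream from $C'$ to $C''$, so $C'=C''$.

Thus $V^d$ acts on the sinks. The orbit of $C$ is identified with a quotient group $G$ of size at most $2^s$. Feed the automaton $n$ samples from $\zeta$, a stream for $x$, and $n$ more samples. As $n\to\infty$, the first part selects a random sink $C$ independently of $x$, and the final state has the stationary distribution on $C+x$.

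The sketch samples the automaton and $C$, and applies the quotient map. Its decoder outputs the answer of a stationary state in $C+x$. The success probability is preserved in the limit by bounded convergence. $\square$

## C LOWER BOUNDS

**Proposition C.1.** *For $m\ge2$ and $d\ge100m^2$, some symmetric problem has an $O(m\log m)$-bit sketch, while any sketch for it with failure probability $1/3$ and at most $R$ distinct columns has $R=\Omega(m^2)$.*

*Proof.* The task is to distinguish a vector with $m$ ones from a vector with $m-2$ ones and one two. All other entries are zero. Hash into $100m^2$ buckets modulo two, and store the syndrome for a binary code of distance $2m+1$. This takes $O(m\log m)$ bits and reveals the number of odd buckets, which solves the problem unless there is a collision.

For the lower bound, fix a sketch. Its distinct columns partition the coordinates into at most $R$ parts, with relative sizes $w_c>0$. Place the nonzero entries at independent uniform coordinates. Accidental collisions have probability at most $1/100$. In the first case, $m$ units land in independent parts $c_1,\dots,c_m$. In the second, a uniform pair of units is placed together. The likelihood ratio is
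$$\binom m2^{-1}\sum_{u<v}\frac{\mathbf 1[c_u=c_v]}{w_{c_u}} .$$
In the first case its terms are uncorrelated, with mean one and variance at most $R-1$. The total variation distance is therefore $O(\sqrt R/m)$. Averaging over the sketch proves the claim. $\square$

**Proposition C.2.** *Let $d$ be even, with $d,q=\mathrm{poly}(n)$ and $q\ge8d$. Assume that $d$ samples $(u_j,\langle u_j,v\rangle+e_j)\in\mathbb Z_q^{n+1}$, with uniform $u_j$, secret $v$ and errors $|e_j|\le q/(8d)$, are computationally indistinguishable from uniform. Then no polynomial-time algorithm can, for every $S:\mathbb Z^d\to\mathbb Z_q^{n+1}$, draw a map with at most $d/10$ values that meets the guarantee of Theorem 3.1 with $h=0$ and $\eta=1/10$.*

*Proof.* Use the samples as columns, and add $\lfloor q/2\rfloor$ to the last entry of a uniform column $j^*$. Let $x$ have $d/2$ ones and $d/2$ zeros. Consider the event that the sketch $(y,y')$ has $y'-\langle y,v\rangle$ farther than $q/8$ from zero modulo $q$. Under $\pi$ it has probability $1/2$. Under $\varphi$ it can occur only if $j^*$ is in the range. So the range contains $j^*$ with probability at least $2/5$. For uniform samples, the matrix is independent of $j^*$, and this probability is at most $1/10$. This distinguishes the two cases. $\square$

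**Proposition C.3.** *Let $p$ be a prime between $d$ and $2d$, and let $m\le\sqrt d$. For most $A\in\mathbb F_p^{m\times d}$, every $\mathbb F_p$-linear sketch with $O(m)$ rows that recovers $Ax$ with probability $2/3$ needs linear circuits with $\Omega(md)$ gates.*

*Proof.* On uniform $x$, a matrix $S$ whose row space does not contain that of $A$ succeeds with probability at most $1/p$. So some matrix in the support of the sketch satisfies $A=BS$. A circuit for $S$ then gives one for $A$ with $O(m^2)$ more gates. There are $2^{O((g+m)\log d)}$ circuits with $g\le md$ gates of fan-in two, and $p^{md}$ matrices $A$. Hence most $A$ need $\Omega(md)$ gates. $\square$
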